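\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\oX}{\overline X}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{\bf Stochastic Verification Theorem for Mild Solutions\\ with Semiconcave Value Functions:\\ the H\"older Threshold $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a verification theorem for stochastic evolution equations in Hilbert spaces with controls in both the drift and the diffusion. It requires neither that the trajectory lie in the domain of the generator nor that the value function be Lipschitz in time. Besides the usual Lipschitz conditions in the state, we assume that the value function is semiconcave in the state, and that the diffusion coefficient is $C^{1,1}$ in the state and H\"older of order greater than $1/2$ in time along the semigroup. The control dependent parts of the drift and the running cost must be H\"older of some positive order in the same sense. For self-adjoint generators, ordinary H\"older continuity in time suffices. The theorem applies to finite energy solutions of stochastic wave equations. For every order below $1/2$ it fails, even for a linear system whose value function is concave in the state. The order $1/2$ itself is left open.
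\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 49L20, 60H15.

\medskip
\noindent{\bf Key Words:} Optimal control, stochastic verification theorem, mild solution, semiconcavity, time regularity of the value function.

\section{Introduction}

We first fix the notation. Throughout, $T>0$, $H$ and $\widetilde H$ are real separable Hilbert spaces, and $W(\cdot)$ is a cylindrical Brownian motion in $\widetilde H$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Its augmented natural filtration is $\mathbf F=\{\mathcal F_t\}$, and $\E_t=\E(\cdot\,|\mathcal F_t)$. We write $\mathcal L_2^0$ for the Hilbert--Schmidt operators from $\widetilde H$ to $H$, and $\mathbb S(H)$ for the bounded self-adjoint operators on $H$. The norms of $H$ and $\mathcal L_2^0$ are both denoted by $|\cdot|$, and $\|\xi\|_k=(\E|\xi|^k)^{1/k}$. The space $L^k_{\mathbb F}(0,T;\mathcal X)$ consists of the progressively measurable elements of $L^k((0,T)\times\Omega;\mathcal X)$. The letter $C$ stands for constants whose value may vary.

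For $v\in C([0,T]\times H)$ and $t<T$, the right parabolic superdifferential $D^{1,2,+}_{t+,x}v(t,x)$ is the set of $(R,p,P)\in\R\times H\times\mathbb S(H)$ such that
$$
v(t+\e,x+y)\le v(t,x)+R\e+\lan p,y\ran+\tfrac12\lan Py,y\ran+o(\e+|y|^2)\qquad\text{as }\e\downarrow0,\ y\to0 .
$$

Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $H$, and let $U$ be a separable metric space. Denote by $\cU[t,T]$ the set of progressively measurable $U$-valued processes on $[t,T]$. For $(t,\eta)\in[0,T]\times H$ and $u(\cdot)\in\cU[t,T]$, the state is the mild solution of
\begin{equation}\label{sys}
\begin{cases}
dX(s)=\big(AX(s)+a(s,X(s),u(s))\big)ds+b(s,X(s),u(s))dW(s),& s\in(t,T],\\
X(t)=\eta,
\end{cases}
\end{equation}
and the cost and the value function are
$$
\cJ(t,\eta;u(\cdot))=\E\Big(\int_t^Tf(s,X(s),u(s))ds+h(X(T))\Big),\qquad
V(t,\eta)=\inf_{u(\cdot)\in\cU[t,T]}\cJ(t,\eta;u(\cdot)).
$$
The standing assumptions are those of Chen and L\"u \cite{CL}.

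\smallskip
{\bf (S1)} {\it The maps $a:[0,T]\times H\times U\to H$ and $b:[0,T]\times H\times U\to\mathcal L_2^0$ are Borel, and $a(\cdot,x,\cdot)$ and $b(t,x,\cdot)$ are continuous. Uniformly in $(t,u)$, both maps are Lipschitz in $x$ and bounded at $x=0$.}

\smallskip
{\bf (S2)} {\it The function $f:[0,T]\times H\times U\to\R$ is continuous. Uniformly in $(t,u)$, it is Lipschitz in $x$ and bounded at $x=0$. The function $h:H\to\R$ is Lipschitz.}

\smallskip
{\bf Problem $(S_\eta)$.} Minimize $\cJ(0,\eta;u(\cdot))$ over $\cU[0,T]$.

\smallskip
A control $\bar u(\cdot)\in\cU[0,T]$ and its state $\oX(\cdot)$ form an \emph{admissible pair}, which is \emph{optimal} if $\cJ(0,\eta;\bar u(\cdot))=V(0,\eta)$.

We use the following known consequences of (S1)--(S2); see \cite{CL2}, \cite[Sections 1 and 3.1]{CL} and \cite[Theorems 2.22 and 2.24]{FGS}. The function $V$ is continuous, and
\begin{equation}\label{lip}
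|V(t,x)|\le C(1+|x|),\qquad |V(t,x)-V(t,x')|\le C|x-x'|.
\end{equation}
It does not change if $W$ is replaced by another cylindrical Brownian motion, or if the controls may depend only on the increments of $W$ after the initial time. It satisfies the dynamic programming principle
\begin{equation}\label{dpp}
V(t,\eta)=\inf_{u(\cdot)\in\cU[t,T]}\E\Big(\int_t^{t'}f(s,X(s),u(s))ds+V(t',X(t'))\Big),\qquad t\le t'\le T.
\end{equation}

A verification theorem deduces the optimality of a given pair from the local behavior of $V$ along its trajectory. For smooth $V$ this is an application of It\^o's formula \cite[Section 2.5]{FGS}. For nonsmooth $V$ in finite dimensions, the formulation by superdifferentials is due to Zhou, Yong and Li \cite{ZYL}. Gozzi, \'Swi\c{e}ch and Zhou \cite{GSZ} corrected it, assuming in their final version semiconcavity in the state and a one-sided Lipschitz bound in time. In infinite dimensions much is known when the diffusion is not controlled; see \cite{dFSW,FGS,FG} and the references there. For controlled diffusion, the closest results are those of Stannat and Wessels \cite{SW} and of Chen and L\"u \cite{CL}. The former treat semilinear parabolic equations. They impose conditions of the type in \cite{GSZ} on $V$ and use the spatial regularity of parabolic trajectories. The latter allow any generator, but assume
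\begin{equation}\label{dom}
A\oX(\cdot)\in L^2_{\mathbb F}(0,T;H)
\end{equation}
and, for every $\delta>0$,
\begin{equation}\label{time}
|V(t,x)-V(s,x)|\le C_\delta(1+|x|^2)|t-s|,\qquad s,t\in[0,T-\delta),\ x\in H.
\end{equation}
Put
$$
G(t,x,u,p,P)=\tfrac12\lan Pb(t,x,u),b(t,x,u)\ran_{\mathcal L_2^0}+\lan p,a(t,x,u)\ran+f(t,x,u).
$$
Theorem 1.1 of \cite{CL} states that, under \eqref{dom} and \eqref{time}, the pair is optimal if there are square integrable processes with $(R,p,P)(t)\in D^{1,2,+}_{t+,x}V(t,\oX(t))$ a.e.\ and
\begin{equation}\label{CLcond}
\E\int_0^T\Big(R(t)+\lan p(t),A\oX(t)\ran+G(t,\oX(t),\bar u(t),p(t),P(t))\Big)dt\le0 .
\end{equation}
(In \cite{CL}, $G$ is printed with $-f$, but the proof uses $+f$.) Condition \eqref{time} is verified there for analytic semigroups and data that are Lipschitz in time. For wave equations in the energy space, both \eqref{dom} and \eqref{time} fail already in the simplest cases; see Section \ref{sec-ex}. Our aim is to remove these two hypotheses, and to find how much regularity of the data this takes.

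One hypothesis of \cite{GSZ} has to be restored first.

\smallskip
{\bf (S3)} {\it There is a constant $C$ such that $V(t,\cdot)-C|\cdot|^2$ is concave for every $t\in[0,T]$.}

\begin{remark}\label{rem-false}
Without (S3), the theorem quoted from \cite{CL} is false. Take $H=\widetilde H=\R$, $A=0$, $U=\{0,1\}$, $a=f=0$, $b=u$, $h(x)=|x|$ and $\eta=0$. Then $V(t,x)=|x|$ by Jensen's inequality. For $\bar u\equiv1$ we have $\oX=W$, and $(0,\operatorname{sgn}W(t),0)\in D^{1,2,+}_{t+,x}V(t,W(t))$ a.e. Conditions \eqref{dom}--\eqref{CLcond} hold, yet the cost is $\E|W(T)|>V(0,0)$.
\end{remark}

\begin{remark}\label{rem-sc}
There is a standard sufficient condition for (S3); compare \cite[Section 3.2]{dFSW}. Suppose that $f(t,\cdot,u)$ and $h$ are semiconcave with a uniform constant, and that both $a$ and $b$ satisfy \eqref{c11} below. Let $X^\pm$ and $X$ start from $x\pm y$ and $x$, with a common control. Gronwall's inequality gives $\|X^+-X^-\|_4\le C|y|$ and then $\|X^++X^--2X\|_2\le C|y|^2$. So the functions $\cJ(t,\cdot\,;u(\cdot))$ are uniformly semiconcave, and (S3) follows.
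\end{remark}

To treat points outside $D(A)$, we expand $V$ around the free motion.

\begin{definition}\label{def}
For $t<T$ and $x\in H$, let $D_A^+V(t,x)$ be the set of $(R,p,P)\in\R\times H\times\mathbb S(H)$ with the following property. There are $p_\e\in H$ and $P_\e\in\mathbb S(H)$, with $p_\e\to p$ and $P_\e\to P$ strongly as $\e\downarrow0$, such that
$$
V(t+\e,S(\e)x+y)\le V(t,x)+R\e+\lan p_\e,y\ran+\tfrac12\lan P_\e y,y\ran+o(\e+|y|^2)\qquad\text{as }\e\downarrow0,\ y\to0 .
$$
\end{definition}

For $x\in D(A)$ we have $S(\e)x=x+\e Ax+o(\e)$, and therefore
\begin{equation}\label{incl}
(R,p,P)\in D^{1,2,+}_{t+,x}V(t,x)\quad\Longrightarrow\quad(R+\lan p,Ax\ran,p,P)\in D^+_AV(t,x).
\end{equation}

Our substitute for \eqref{dom} and \eqref{time} involves only the data. Fix $u_0\in U$, and denote the control dependent parts of $a$ and $f$ by
$$
\hat a(t,x,u)=a(t,x,u)-a(t,x,u_0),\qquad \hat f(t,x,u)=f(t,x,u)-f(t,x,u_0).
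$$

{\bf (S4)} {\it We have $S(r)=S_0(r)S_1(r)$ for two commuting $C_0$-semigroups. The semigroup $S_0$ is analytic, and its generator $A_0$ satisfies
\begin{equation}\label{sq}
\int_0^1r|A_0S_0(r)y|^2dr\le C|y|^2,\qquad y\in H.
\end{equation}
There is $\gamma\in(0,\frac12]$ such that, for $0\le t\le t+r\le T$, $x,y\in H$ and $u\in U$,
\begin{gather}
|b(t,x+y,u)+b(t,x-y,u)-2b(t,x,u)|\le C|y|^2,\label{c11}\\
|b(t+r,S_1(r)x,u)-S_1(r)b(t,x,u)|\le Cr^{\frac12+\gamma}(1+|x|),\label{hb}\\
|\hat a(t+r,S_1(r)x,u)-S_1(r)\hat a(t,x,u)|+|\hat f(t+r,S_1(r)x,u)-\hat f(t,x,u)|\le Cr^{\gamma}(1+|x|).\label{ha}
\end{gather}}

There are two basic choices. With $S_0=I$, the generator $A$ is arbitrary, and \eqref{hb}--\eqref{ha} express H\"older continuity along its flow. If $A$ is self-adjoint, we may take $S_1=I$, since \eqref{sq} follows from the spectral theorem. Then \eqref{hb}--\eqref{ha} are ordinary H\"older conditions in time. Our main result is the following.

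\begin{theorem}\label{main}
Let {\rm (S1)--(S3)} hold, and let $(\oX(\cdot),\bar u(\cdot))$ be an admissible pair of Problem $(S_\eta)$. Assume either
\begin{itemize}
\item[\rm(i)] {\rm(S4)}, or
\item[\rm(ii)] \eqref{dom} and \eqref{time}.
\end{itemize}
Let $\Gamma\in L^1_{\mathbb F}(0,T;\R)$. Suppose that for a.e.\ $(t,\omega)$ there is $(R,p,P)\in D^+_AV(t,\oX(t))$ with
\begin{equation}\label{cond}
R+G(t,\oX(t),\bar u(t),p,P)\le\Gamma(t).
\end{equation}
Then
\begin{equation}\label{gap}
0\le\cJ(0,\eta;\bar u(\cdot))-V(0,\eta)\le\E\int_0^T\Gamma(t)dt .
\end{equation}
In particular, the pair is optimal if $\E\int_0^T\Gamma(t)dt\le0$.
\end{theorem}

The new case is (i). It applies to every $\eta\in H$ and every admissible pair. Case (ii) follows the argument of \cite{GSZ,CL}. By \eqref{incl}, it contains the theorem of \cite{CL} once (S3) is added. In both cases the triple $(R,p,P)$ need not be measurable or integrable.

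Case (i) rests on an estimate of $V$ along the semigroup. Under (S4), set
$$
[x]^2=|x|^2+\int_0^T|A_0S_0(r)x|^2dr\in[0,\infty].
$$
Thus $[x]=|x|$ if $S_0=I$. If $A_0\le0$ is self-adjoint, $[\,\cdot\,]$ is equivalent to the graph norm of $(-A_0)^{1/2}$.

\begin{theorem}\label{reg}
Let {\rm (S1)--(S4)} hold. For every $\delta>0$ there is $C_\delta$ such that
$$
|V(t+\e,S(\e)x)-V(t,x)|\le C_\delta\big(1+[x]^2\big)\e,\qquad 0\le t<t+\e\le T-\delta,\quad x\in H.
$$
\end{theorem}

For $A=0$ this is local Lipschitz continuity in time. Buckdahn, Cannarsa and Quincampoix \cite{BCQ} obtained that property in finite dimensions by a change of time, and their method was extended in \cite{BHL,CL}. Those results need no semiconcavity, but assume data that are Lipschitz in time. In Theorem \ref{reg}, the value function is more regular in time than the data.

In the self-adjoint case, Theorem \ref{main} can be stated with the usual superdifferential.

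\begin{corollary}\label{cor}
Let $A\le0$ be self-adjoint, and let {\rm (S1)--(S4)} hold with $S_1=I$. Then every admissible pair satisfies $\oX(t)\in D((-A)^{1/2})$ a.e. Suppose that $(R,p,P)(t)\in D^{1,2,+}_{t+,x}V(t,\oX(t))$ and $p(t)\in D((-A)^{1/2})$ a.e. If \eqref{CLcond} holds with an integrand in $L^1_{\mathbb F}(0,T;\R)$, where $\lan p,A\oX\ran$ means $-\lan(-A)^{1/2}p,(-A)^{1/2}\oX\ran$, then the pair is optimal.
\end{corollary}

One might hope that (S3) alone implies the verification theorem. It does not, and the number $\frac12$ in \eqref{hb} cannot be lowered.

\begin{theorem}\label{sharp}
Let $0<\alpha<\frac12$. There is a control problem with $U=\{0,1\}$, $a=0$, $b$ and $f$ independent of $x$, and $h$ concave, which has the following properties.
\begin{itemize}
\item[\rm(a)] Assumptions {\rm(S1)--(S4)} hold with $S_0=I$, except that the exponent $\frac12+\gamma$ in \eqref{hb} is replaced by $\alpha$. The function $f$ is Lipschitz in $t$, and $V$ is concave in $x$.
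\item[\rm(b)] The pair $(\oX,\bar u)\equiv(0,0)$ is admissible. For a.e.\ $t$, the triple $(0,0,0)$ belongs to both $D^{1,2,+}_{t+,x}V(t,0)$ and $D^+_AV(t,0)$, and $G(t,0,0,0,0)=0$.
\item[\rm(c)] This pair is not optimal, and $V(\cdot,0)$ is a nonconstant singular function.
\end{itemize}
One can arrange either that $A=0$, or that $S$ is a unitary group and $b$ does not depend on $t$.
\end{theorem}

\begin{remark}
The state and the noise in Theorem \ref{sharp} are infinite dimensional. We do not decide the case $\alpha=\frac12$, nor whether such an example exists in finite dimensions.
\end{remark}

Section \ref{sec-svt} derives Theorem \ref{main} and Corollary \ref{cor} from Theorem \ref{reg}, which is proved independently in Section \ref{sec-lip}. Section \ref{sec-sharp} proves Theorem \ref{sharp}, and Section \ref{sec-ex} applies the results to wave and heat equations.

\section{Stochastic Verification Theorem}\label{sec-svt}

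As in \cite{GSZ,CL}, we pass to the limit in conditional difference quotients of $V$ along the trajectory. The issue is their uniform integrability.

Write $\bar a(t)=a(t,\oX(t),\bar u(t))$, and define $\bar b$ and $\bar f$ likewise. Conditional expectations indexed by $t$ are taken in versions jointly measurable in $(t,\omega)$. Fix $\delta\in(0,T/2)$. For $t\le T-2\delta$ and $0<\e<\delta$, put
$$
\Delta_\e(t)=\oX(t+\e)-S(\e)\oX(t)=\int_t^{t+\e}S(t+\e-r)\big(\bar a(r)dr+\bar b(r)dW(r)\big).
$$
The usual moment estimates under (S1) give
\begin{equation}\label{mom}
|\E_t\Delta_\e(t)|\le C\e(1+|\oX(t)|),\qquad \E_t|\Delta_\e(t)|^4\le C\e^2(1+|\oX(t)|^4).
\end{equation}

\begin{lemma}\label{lem-mom}
There is a sequence $\e_n\downarrow0$ such that, for a.e.\ $(t,\omega)\in[0,T-2\delta]\times\Omega$,
$$
\e_n^{-1}\E_t\Delta_{\e_n}(t)\to\bar a(t)\ \text{ in }H,\qquad
\e_n^{-1}\E_t\big(\Delta_{\e_n}(t)\otimes\Delta_{\e_n}(t)\big)\to\bar b(t)\bar b(t)^*\ \text{ in trace norm.}
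$$
\end{lemma}

\begin{proof}
Let $z=\bar a$ or $z=\bar b$. Translations are continuous in $L^2$ and $S$ is strongly continuous. Hence
$$
\E_t\,\frac1\e\int_t^{t+\e}|S(t+\e-r)z(r)-z(t)|^2dr\to0\qquad\text{in }L^1([0,T-2\delta]\times\Omega).
$$
Choose $\e_n$ so that this holds a.e.\ for both choices of $z$. The first assertion follows at once. By It\^o's isometry we also obtain
$$
\e_n^{-1}\E_t\big|\Delta_{\e_n}(t)-\bar b(t)(W(t+\e_n)-W(t))\big|^2\to0\qquad\text{a.e.}
$$
The trace norm of $y\otimes y-y'\otimes y'$ is at most $|y-y'|(|y|+|y'|)$. The second assertion now follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem-int}
Under {\rm(S1)} and {\rm(S4)}, every admissible pair satisfies $\E\int_0^T[\oX(t)]^2dt<\infty$.
\end{lemma}

\begin{proof}
We have $A_0S_0(r)S(s)=S_1(s)A_0S_0(r+s)$. By \eqref{sq} and analyticity,
\begin{equation}\label{int1}
\int_0^T[S(s)y]^2ds\le C|y|^2+C\int_0^{2T}r|A_0S_0(r)y|^2dr\le C|y|^2 .
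\end{equation}
Let $\{e_j\}$ be an orthonormal basis of $\widetilde H$. Apply the bounded operator $A_0S_0(r)$ to the mild form of \eqref{sys}, use It\^o's isometry, and integrate in $r$. This gives
$$
\E\big([\oX(t)]^2\big)\le C[S(t)\eta]^2+C\,\E\int_0^t\Big([S(t-s)\bar a(s)]^2+\sum_j[S(t-s)\bar b(s)e_j]^2\Big)ds .
$$
It remains to integrate in $t$ and use \eqref{int1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
With $\e_n$ from Lemma \ref{lem-mom}, set
$$
q_n(t)=\frac1{\e_n}\E_t\Big(V(t+\e_n,\oX(t+\e_n))-V(t,\oX(t))+\int_t^{t+\e_n}\bar f(r)dr\Big),\qquad t\le T-2\delta.
$$
After passing to a subsequence, we may assume that $\e_n^{-1}\E_t\int_t^{t+\e_n}\bar f(r)dr\to\bar f(t)$ a.e. There are three steps.

\smallskip
{\bf Step 1.} We show that $\limsup_nq_n\le\Gamma$ a.e. For fixed $t$, let $\mu_n(\omega,dy)$ be a regular conditional law of $\Delta_{\e_n}(t)$ given $\mathcal F_t$. For a.e.\ $t$ and then a.e.\ $\omega$, the conditional expectations involving $\Delta_{\e_n}(t)$ are integrals against $\mu_n$, the estimates and limits above hold, and some triple satisfies \eqref{cond}. Fix such $(t,\omega)$ and such a triple, and put $x=\oX(t,\omega)$.

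The sequences $p_{\e_n}$ and $P_{\e_n}$ are bounded, the latter by the uniform boundedness principle. Let $\kappa>0$. By Definition \ref{def} for small $y$, and by \eqref{lip} for the other $y$, there is $C_\kappa$ such that
\begin{multline*}
V(t+\e_n,S(\e_n)x+y)-V(t,x)\\
\le R\e_n+\lan p_{\e_n},y\ran+\tfrac12\lan P_{\e_n}y,y\ran+\kappa(\e_n+|y|^2)+C_\kappa|y|^4
\end{multline*}
for all large $n$ and all $y\in H$. Integrate against $\mu_n$ and divide by $\e_n$. By \eqref{mom}, the last term disappears in the limit. Strong convergence gives $\operatorname{tr}(P_{\e_n}\bar b\bar b^*)\to\operatorname{tr}(P\bar b\bar b^*)$. Hence Lemma \ref{lem-mom} yields
$$
\limsup_nq_n(t)\le R+G(t,x,\bar u(t),p,P)+\kappa(1+|\bar b(t)|^2).
$$
Let $\kappa\downarrow0$ and use \eqref{cond}.

\smallskip
{\bf Step 2.} We show that $\{q_n^+\}$ is uniformly integrable on $[0,T-2\delta]\times\Omega$. By (S3) and Jensen's inequality, every square integrable $\xi$ satisfies
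\begin{equation}\label{jensen}
\E_tV(s,\xi)\le V(s,\E_t\xi)+C\,\E_t|\xi-\E_t\xi|^2 .
\end{equation}
Together with \eqref{mom}, this gives
\begin{equation}\label{qn}
q_n(t)\le\frac{V\big(t+\e_n,\E_t\oX(t+\e_n)\big)-V(t,\oX(t))}{\e_n}+C(1+|\oX(t)|^2).
\end{equation}

In case (i), \eqref{lip} and \eqref{mom} allow us to replace $\E_t\oX(t+\e_n)$ by $S(\e_n)\oX(t)$ in \eqref{qn}. Theorem \ref{reg} then gives $q_n(t)\le C_\delta(1+[\oX(t)]^2)$, which is integrable by Lemma \ref{lem-int}.

In case (ii), $\oX$ is a strong solution, so $\E_t\oX(t+\e_n)-\oX(t)=\E_t\int_t^{t+\e_n}(A\oX+\bar a)dr$. From \eqref{qn}, \eqref{lip} and \eqref{time} we get
$$
q_n(t)\le C_\delta(1+|\oX(t)|^2)+\frac C{\e_n}\E_t\int_t^{t+\e_n}|A\oX(r)|dr .
$$
The right-hand side is bounded in $L^2$ by \eqref{dom}.

\smallskip
{\bf Step 3.} By Steps 1 and 2, $(q_n-\Gamma)^+\to0$ in $L^1$. The function
$$
g(t)=\E\Big(V(t,\oX(t))+\int_0^t\bar f(r)dr\Big)
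$$
is continuous, and $\E q_n(t)=(g(t+\e_n)-g(t))/\e_n$. Therefore
$$
g(T-2\delta)-g(0)=\lim_n\E\int_0^{T-2\delta}q_n(t)dt\le\E\int_0^{T-2\delta}\Gamma(t)dt .
$$
Since $g(0)=V(0,\eta)$ and $g(T)=\cJ(0,\eta;\bar u(\cdot))$, letting $\delta\downarrow0$ proves \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first assertion is Lemma \ref{lem-int}. For $x,p\in D((-A)^{1/2})$, the spectral theorem and dominated convergence give
$$
|S(\e)x-x|^2=o(\e),\qquad \lan p,S(\e)x-x\ran=-\e\lan(-A)^{1/2}p,(-A)^{1/2}x\ran+o(\e).
$$
So \eqref{incl} remains true for such $x$ and $p$. Apply Theorem \ref{main}, with $\Gamma$ equal to the integrand in \eqref{CLcond}.
\end{proof}

\begin{remark}
If $S$ is a group and (S1)--(S4) hold with $S_0=I$, then $D^+_AV(t,x)$ is nonempty for all $t<T$ and $x\in H$. Indeed, let $p$ be a supergradient of $V(t,\cdot)$ at $x$. For small $\e$ and $y$, Theorem \ref{reg} and (S3) give
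$$
V(t+\e,S(\e)x+y)\le V(t,x+S(-\e)y)+C\e\le V(t,x)+C\e+\lan S(-\e)^*p,y\ran+C|y|^2 .
$$
This is why Definition \ref{def} lets the coefficients depend on $\e$.
\end{remark}

\section{Lipschitz continuity of the value function along the semigroup}\label{sec-lip}

A change of time on the whole horizon, as in \cite{BCQ,CL}, produces an error of the size of the time modulus of the data. We work instead on short windows. On a window of length $\tau$ we freeze the coefficients and split off $S_1$, as in the Lie--Trotter formula. This costs $O(\tau^{1+\gamma})$. Brownian scaling, the idea we take from \cite{BCQ}, shows that the frozen value is semiconcave in the square root of the remaining time. An iteration over scales, in the spirit of Campanato's method, then bounds the slopes of $V$.

Throughout this section (S1)--(S4) hold. Fix $\delta\in(0,T/2)$, $t\in[0,T-2\delta]$ and $x\in H$ with
$$
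\Theta:=1+[x]<\infty .
$$
Constants may depend on $\delta$, but not on $t$, $x$, the window or the control.

\subsection{An auxiliary control problem}

We use the continuous Hilbertian norm
$$
|y|_-=\Big(\int_0^T|S_0(r)y|^2dr\Big)^{1/2}.
$$
Since the semigroups commute, $|S_1(s)y|_-\le C|y|_-$ for $s\le T$.

\begin{lemma}\label{lem-an}
Let $M_k(s)=s^kA_0^kS_0(s)$. For $k=1,2$, $0<s\le T$ and $y\in H$,
\begin{gather}
|M_k(s)y|\le C|y|,\qquad |M_k(s)y|_-\le C\sqrt s\,|y|,\label{an1}\\
|M_k(s)x|\le C\sqrt s\,[x],\qquad |M_k(s)x|_-\le Cs[x],\label{an2}\\
|S_0(s)x-x|\le C\sqrt s\,[x],\qquad |S_0(s)x-x|_-\le Cs[x].\label{an3}
\end{gather}
\end{lemma}

\begin{proof}
Analyticity gives $|A_0^kS_0(s)y|\le Cs^{-k}|y|$ on bounded intervals \cite[Chapter 2]{Pazy}. This proves \eqref{an1}, because $\int_0^T(s+r)^{-2k}dr\le s^{1-2k}$.

For $0<r<s/2$ we have $|M_k(s)x|\le Cs|A_0S_0(r)x|$. Averaging over these $r$ gives the first bound in \eqref{an2}. The second follows from $|S_0(r)M_k(s)x|\le Cs|A_0S_0(r)x|$. Finally, $S_0(s)x-x=\int_0^sr^{-1}M_1(r)x\,dr$ gives \eqref{an3}.
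\end{proof}

\begin{lemma}\label{lem-weak}
For $s\le T-\delta$ and $y,z\in H$, we have $|V(s,z+y)-V(s,z)|\le C|y|_-$.
\end{lemma}

\begin{proof}
Start two states from $z+y$ and $z$ at time $s$, with a common control. Let $e(r)$ be their mean square distance at time $s+r$. Then $e(r)\le C|S_0(r)y|^2+C\int_0^re(\rho)d\rho$. By Gronwall's inequality,
$$
e(r)\le C|S_0(r)y|^2+C|y|_-^2 .
$$
Moreover, $|S_0(T-s)y|^2\le C\delta^{-1}\int_0^\delta|S_0(r)y|^2dr$. Hence $e(T-s)+\int_0^{T-s}e(r)dr\le C|y|_-^2$, and the claim follows from (S2).
\end{proof}

Define the frozen coefficients
$$
a_*(u)=\hat a(t,x,u),\qquad f_*(u)=\hat f(t,x,u),\qquad b_*(z,u)=b(t,z,u).
$$
Thus $|a_*|+|f_*|\le C\Theta$. The state variable is not frozen in the diffusion. The auxiliary system is
\begin{equation}\label{aux}
dZ=(A_0Z+a_*(u))dr+b_*(Z,u)dW,\qquad Z(0)=z .
\end{equation}
For Lipschitz $\phi$ and $0\le s\le2\delta$, put
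$$
\cT_s\phi(z)=\inf_{u(\cdot)}\E\Big(\int_0^sf_*(u(r))dr+\phi(Z(s))\Big).
$$
This problem is autonomous and satisfies (S1)--(S2). So \eqref{dpp} gives $\cT_{s+s'}=\cT_s\cT_{s'}$. By \eqref{an3} and Gronwall's inequality,
\begin{equation}\label{Zx}
\|Z(r)-x\|_2\le C\big(|z-x|+\sqrt r\,\Theta\big).
\end{equation}

To compare it with the original problem, set, for $0\le s\le\delta$,
\begin{gather*}
\zeta(s)=\int_0^sS(s-r)a(t+r,S_1(r)x,u_0)dr,\qquad c(s)=\int_0^sf(t+r,S_1(r)x,u_0)dr,\\
v_s(z)=V\big(t+s,S_1(s)z+\zeta(s)\big)+c(s).
\end{gather*}
Then $|\zeta(s)|+|c(s)|\le Cs\Theta$. By Lemma \ref{lem-weak} and (S3),
\begin{equation}\label{vs}
|v_s(z+y)-v_s(z)|\le C|y|_-,\qquad v_s(z+y)+v_s(z-y)-2v_s(z)\le C|y|^2 .
\end{equation}

\begin{lemma}\label{lem-split}
For $0\le s\le\tau\le\delta$ and $z\in H$,
$$
|v_s(z)-\cT_{\tau-s}v_\tau(z)|\le C\tau\big(\tau^\gamma\Theta+|z-x|\big).
$$
\end{lemma}

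\begin{proof}
Write $e=\tau^\gamma\Theta+|z-x|$. Fix a control on $[t+s,t+\tau]$, and index all processes by the shifted time $r\in[s,\tau]$. Let $X$ solve the original equation with $X(s)=S_1(s)z+\zeta(s)$. Let $Z$ solve \eqref{aux} with $Z(s)=z$, with the same control and the same noise. Put
$$
Y(r)=S_1(r)Z(r)+\zeta(r).
$$
Since $S_1(r)S_0(r-\rho)=S(r-\rho)S_1(\rho)$, we have
\begin{align*}
Y(r)={}&S(r-s)X(s)+\int_s^rS(r-\rho)\big(S_1(\rho)a_*(u)+a(t+\rho,S_1(\rho)x,u_0)\big)d\rho\\
&+\int_s^rS(r-\rho)S_1(\rho)b_*(Z,u)dW .
\end{align*}
By \eqref{Zx} and $\gamma\le\frac12$, we have $\|Y(\rho)-S_1(\rho)x\|_2\le Ce$. Thus \eqref{ha}, (S1) and (S2) give
\begin{align}
\big\|S_1(\rho)a_*(u)+a(t+\rho,S_1(\rho)x,u_0)-a(t+\rho,Y(\rho),u)\big\|_2&\le Ce,\label{e1}\\
\big\|f_*(u)+f(t+\rho,S_1(\rho)x,u_0)-f(t+\rho,Y(\rho),u)\big\|_2&\le Ce.\label{e2}
\end{align}
Applying \eqref{hb} at the point $Z(\rho)$, we also get
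\begin{equation}\label{e3}
\big\|S_1(\rho)b_*(Z(\rho),u)-b(t+\rho,Y(\rho),u)\big\|_2\le C\tau^{\frac12+\gamma}(1+\|Z(\rho)\|_2)+C|\zeta(\rho)|\le C\sqrt\tau\,e .
\end{equation}
From \eqref{e1}, \eqref{e3} and Gronwall's inequality, $\|X(r)-Y(r)\|_2\le C\tau e$ on $[s,\tau]$. By \eqref{e2} and \eqref{lip}, the two quantities
$$
c(s)+\E\Big(\int_s^\tau f(t+r,X,u)dr+V(t+\tau,X(\tau))\Big)\quad\text{and}\quad\E\Big(\int_s^\tau f_*(u)dr+v_\tau(Z(\tau))\Big)
$$
therefore differ by at most $C\tau e$. Take infima over the control and use \eqref{dpp}.
\end{proof}

\begin{lemma}\label{lem-conc}
There is a constant $C_0>0$ such that, for every $\tau\in(0,\delta]$, the function
$$
\lambda\longmapsto\cT_{\lambda^2}v_\tau(x)-C_0\Theta^2\lambda^2
$$
is concave on $(0,\sqrt{2\delta})$.
\end{lemma}

\begin{proof}
{\bf Step 1.} By Brownian scaling, $\cT_{\lambda^2}v_\tau(x)=\inf_uj_u(\lambda)$. Here $u$ ranges over the controls on $[0,1]$ for one fixed cylindrical Brownian motion, again denoted by $W$, and
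\begin{gather*}
j_u(\lambda)=\E\Big(\lambda^2\int_0^1f_*(u)dr+v_\tau(Z^\lambda(1))\Big),\\
Z^\lambda(r)=K_0(\lambda,r)x+\int_0^rK_2(\lambda,r-\rho)a_*(u)d\rho+\int_0^rK_1(\lambda,r-\rho)b_*(Z^\lambda,u)dW,
\end{gather*}
with $K_i(\lambda,r)=\lambda^iS_0(\lambda^2r)$. Writing $M_k=M_k(\lambda^2r)$, we compute
\begin{gather*}
\partial_\lambda K_0=\frac{2M_1}\lambda,\qquad \partial_\lambda^2K_0=\frac{2M_1+4M_2}{\lambda^2},\\
\partial_\lambda K_1=K_0+2M_1,\qquad\partial^2_\lambda K_1=\frac{6M_1+4M_2}\lambda .
\end{gather*}
Since $K_2=\lambda K_1$, Lemma \ref{lem-an} gives, uniformly in $r\in(0,1]$,
\begin{equation}\label{ker}
\begin{gathered}
|\partial_\lambda K_0x|+\lambda|\partial_\lambda^2K_0x|+|\partial^2_\lambda K_0x|_-\le C\Theta,\\
\lambda^{-1}|K_iy|+|\partial_\lambda K_iy|+\lambda|\partial_\lambda^2K_iy|+|\partial^2_\lambda K_iy|_-\le C|y|,\qquad i=1,2.
\end{gathered}
\end{equation}

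{\bf Step 2.} Fix $u$, and let $0<\kappa\le\lambda/2$ with $\lambda+\kappa<\sqrt{2\delta}$. The superscripts $+,0,-$ refer to the parameters $\lambda+\kappa,\lambda,\lambda-\kappa$. Write $b^\bullet=b_*(Z^\bullet,u)$, and $\nabla^2F=F^++F^--2F^0$ for any quantity $F$. By \eqref{ker} and the inequalities of Burkholder and Gronwall,
\begin{equation}\label{first}
\|Z^0(r)\|_4\le C\Theta,\qquad\|Z^\pm(r)-Z^0(r)\|_4\le C\Theta\kappa .
\end{equation}
The process $Q=\nabla^2Z$ satisfies
\begin{equation}\label{Q}
\begin{aligned}
Q(r)={}&(\nabla^2K_0)x+\int_0^r(\nabla^2K_2)a_*(u)d\rho+\int_0^r(\nabla^2K_1)b^0dW\\
&+\sum_\pm\int_0^r(K_1^\pm-K_1^0)(b^\pm-b^0)dW+\int_0^rK_1^0\,\nabla^2b\,dW,
\end{aligned}
\end{equation}
where the kernels under the integrals are evaluated at $r-\rho$.

By \eqref{ker} and \eqref{first}, the first three terms on the right have $L^2(\Omega)$-norm at most $C\Theta\kappa^2/\lambda$ when $H$ carries the norm $|\cdot|$. The bound is $C\Theta\kappa^2$ when $H$ carries $|\cdot|_-$. The fourth term is bounded by $C\Theta\kappa^2$ in both norms. For the last term, \eqref{c11} at the midpoint of $Z^+$ and $Z^-$ gives
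$$
|\nabla^2b|\le C|Z^+-Z^-|^2+C|Q| .
$$
So in both norms the last term is bounded by
$$
C\lambda\Theta^2\kappa^2+C\lambda\Big(\int_0^r\|Q(\rho)\|_2^2d\rho\Big)^{1/2}.
$$
First use \eqref{Q} with the norm $|\cdot|$. Gronwall's inequality gives $\|Q(r)\|_2\le C\Theta^2\kappa^2/\lambda$. Then use \eqref{Q} with the norm $|\cdot|_-$. The factor $\lambda$ in the last term cancels $1/\lambda$, and we obtain
\begin{equation}\label{Qweak}
\E|Q(1)|_-\le C\Theta^2\kappa^2 .
\end{equation}

{\bf Step 3.} By \eqref{vs}, \eqref{first} and \eqref{Qweak},
$$
\nabla^2j_u\le C\Theta\kappa^2+C\,\E|Z^+(1)-Z^-(1)|^2+C\,\E|Q(1)|_-\le2C_0\Theta^2\kappa^2,
$$
with $C_0$ independent of $u$, $\lambda$, $\kappa$ and $\tau$. Thus $j_u(\lambda)-C_0\Theta^2\lambda^2$ is locally midpoint concave. It is continuous by \eqref{first}, hence concave. The infimum over $u$ is concave as well.
\end{proof}

\subsection{Proof of Theorem \ref{reg}}

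The iteration over scales is a statement about functions of one variable.

\begin{lemma}\label{lem-real}
Let $L>0$ and $m:[-\delta,\delta]\to[-L,L]$. Suppose that for each $\tau\in(0,\delta]$ there is a concave function $\Phi_\tau$ on $(0,\sqrt{2\tau})$ with
\begin{equation}\label{approx}
|m(s)-\Phi_\tau(\sqrt{\tau-s})|\le L\tau^{1+\gamma},\qquad|s|<\tau .
\end{equation}
Then $m(\e)-m(0)\le CL\e$ for $0<\e\le\delta$, where $C$ depends only on $\gamma$ and $\delta$.
\end{lemma}

\begin{proof}
We may take $L=1$. Let $\nu=\gamma/(2+\gamma)$, so that $(1-\nu)(1+\gamma)=1+\nu$. Choose $\e_*>0$ with $\e_*^{1-\nu}\le\delta$ and $8\e_*^\nu\le1$. Put
$$
\e_k=2^k\e,\qquad J_k=[2\e-2\e_k,\,2\e-\e_k],\qquad k\ge0 .
$$
Then $J_0=[0,\e]$, the interval $J_k$ has length $\e_k$, and $J_{k+1}$ adjoins it on the left. Whenever $J_k\subset[-\delta,\delta]$, let $D_k$ be the difference quotient of $m$ over $J_k$.

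Suppose that $\e_k\le\e_*$, and take $\tau=\e_k^{1-\nu}$. The endpoints $s_1<s_2<s_3$ of $J_{k+1}$ and $J_k$ satisfy $|s_i|\le4\e_k=4\e_k^\nu\tau\le\tau/2$. Put $\lambda_i=\sqrt{\tau-s_i}$. Concavity of $\Phi_\tau$ gives
$$
\frac{\Phi_\tau(\lambda_3)-\Phi_\tau(\lambda_2)}{s_3-s_2}\le\frac{\lambda_1+\lambda_2}{\lambda_2+\lambda_3}\cdot\frac{\Phi_\tau(\lambda_2)-\Phi_\tau(\lambda_1)}{s_2-s_1}.
$$
The first factor on the right lies between $1$ and $1+C\e_k^\nu$. By \eqref{approx}, the two difference quotients differ from $D_k$ and $D_{k+1}$ by at most $2\tau^{1+\gamma}/\e_k=2\e_k^\nu$. Hence the positive parts satisfy
$$
1+D_k^+\le(1+C\e_k^\nu)(1+D_{k+1}^+).
$$
Let $n$ be the first index with $\e_n>\e_*$. Then $J_n\subset[-\delta,\delta]$ and $D_n\le2/\e_*$. Since $\sum_{k<n}\e_k^\nu\le\e_*^\nu/(1-2^{-\nu})$, iteration yields $D_0\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
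As $\delta$ is arbitrary, it suffices to treat $t\le T-2\delta$ and $[x]<\infty$. For $\e>\delta$ the estimate follows from \eqref{lip}, so let $\e\le\delta$.

Use \eqref{dpp} with a constant control, and then \eqref{jensen}, \eqref{mom} and \eqref{lip} for the corresponding state started from $(t,x)$. This gives
$$
V(t,x)\le V(t+\e,S(\e)x)+C(1+|x|^2)\e .
$$

For the opposite inequality, Lemma \ref{lem-real} needs values at negative times, and $S$ need not be invertible. We let the auxiliary problem supply them:
$$
m_0(s)=\begin{cases}v_s(x),&0\le s\le\delta,\\ \cT_{-s}v_0(x),&-\delta\le s<0.\end{cases}
$$
Clearly $|m_0|\le C\Theta$. We claim that
\begin{equation}\label{m0}
|m_0(s)-\cT_{\tau-s}v_\tau(x)|\le C\Theta\tau^{1+\gamma},\qquad|s|<\tau\le\delta .
\end{equation}
For $s\ge0$ this is Lemma \ref{lem-split} with $z=x$. For $s<0$, write $\cT_{\tau-s}=\cT_{-s}\cT_\tau$, and let $Z$ solve \eqref{aux} with $Z(0)=x$. By Lemma \ref{lem-split} and \eqref{Zx}, the left-hand side of \eqref{m0} is at most
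$$
\sup_{u(\cdot)}\E\big|(v_0-\cT_\tau v_\tau)(Z(-s))\big|\le C\tau\big(\tau^\gamma\Theta+\sqrt\tau\,\Theta\big).
$$
This proves \eqref{m0}.

By \eqref{m0} and Lemma \ref{lem-conc}, Lemma \ref{lem-real} applies with $L=C\Theta^2$ to
$$
m(s)=m_0(s)+C_0\Theta^2s,\qquad\Phi_\tau(\lambda)=\cT_{\lambda^2}v_\tau(x)+C_0\Theta^2(\tau-\lambda^2).
$$
We obtain $v_\e(x)-V(t,x)\le C\Theta^2\e$. Finally, Lemma \ref{lem-weak} and \eqref{an3} give
$$
|V(t+\e,S(\e)x)-v_\e(x)|\le C|S_1(\e)(S_0(\e)x-x)|_-+C|\zeta(\e)|+|c(\e)|\le C\Theta\e .
$$
Hence $V(t+\e,S(\e)x)-V(t,x)\le C\Theta^2\e$.
\end{proof}

\section{Sharpness of the H\"older exponent}\label{sec-sharp}

In the example, each gap of a Cantor set gives the controller a chance to apply noise to a new block of coordinates. The blocks have high dimension, so their norms are almost deterministic. The terminal cost is arranged so that, starting from the origin inside a gap, it never pays to use that gap. Using all the gaps nevertheless lowers the cost.

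\begin{proof}[Proof of Theorem \ref{sharp}]
Steps 1--4 treat $A=0$, and Step 5 treats the unitary group.

\smallskip
{\bf Step 1. The data.} Let $T=1$. Since $\alpha<\frac12$, there is $\theta\in(0,\frac12)$ with $2\theta^{\alpha+1/2}>1$. Let $w$ range over the finite words in $\{0,1\}$, and let $n=|w|$ denote the length. Start with $I_\emptyset=[0,1]$. From $I_w$ remove the open middle interval $\Lambda_w$ of length $\ell_n=(1-2\theta)\theta^n$. Call the remaining left and right intervals $I_{w0}$ and $I_{w1}$. The gaps $\Lambda_w$ have total length $1$.

Put $\sigma(t)=\ell_n^{\alpha-1}\operatorname{dist}(t,\partial\Lambda_w)$ on $\Lambda_w$, and $\sigma=0$ outside the gaps. Set
$$
\rho_n^2=\int_{\Lambda_w}\sigma^2dt=\frac{\ell_n^{1+2\alpha}}{12},\qquad\kappa_n=\frac{2^{-n}}{\rho_n}.
$$
By the choice of $\theta$, we have $\sum_n\kappa_n^2<\infty$. Choose rapidly decreasing numbers $\mu_n>0$, and then integers $N_n$, such that
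\begin{equation}\label{mu}
\mu_0\le\frac18,\qquad\mu_n\le\ell_n^2,\qquad\sum_{m>n}2^m\mu_m\le\frac{\mu_n}{20},\qquad N_n^{-1/2}\le\frac{\mu_n}2 .
\end{equation}

Let $H=\bigoplus_w\R^{N_{|w|}}$ and $\widetilde H=\bigoplus_n\R^{N_n}$ be Hilbert sums, and write $W=(W_n)$. With $U=\{0,1\}$, the system is
\begin{equation}\label{ex}
dX_w(t)=u(t)\mathbf 1_{\Lambda_w}(t)\sigma(t)N_n^{-1/2}dW_n(t),\qquad n=|w| .
\end{equation}
Its diffusion coefficient satisfies $|b(t,u)|=u\sigma(t)$. If $s$ and $t$ lie in the same gap, then $|b(t,u)-b(s,u)|\le\ell_n^{\alpha-1}|t-s|\le|t-s|^\alpha$. Otherwise this difference is at most $\sigma(t)+\sigma(s)\le2|t-s|^\alpha$.

The running cost is $f(t,u)=u\mu_n\rho_n^{-2}\sigma(t)^2$ on $\Lambda_w$, and zero outside the gaps. It is Lipschitz in $t$ because $\mu_n\le\ell_n^2$.

To define the terminal cost, let $\varphi_n(y)=\kappa_n(|y|-\rho_n/2)^+$ for $y\in\R^{N_n}$. Then
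\begin{equation}\label{phi}
2^{-n-1}-\kappa_n(\rho_n-|y|)^+\le\varphi_n(y)\le2^{-n-1}+\kappa_n(|y|-\rho_n)^+ .
\end{equation}
For an infinite binary sequence $k=k_1k_2\cdots$, let $k|m$ be its initial word of length $m$. Put
$$
g_w(x)=\sup_{k\text{ extending }w}\ \sum_{m\ge|w|,\ k_{m+1}=0}\varphi_m(x_{k|m}),\qquad h=-g_\emptyset .
$$
Each $g_w$ is convex, even, zero at the origin, and Lipschitz with constant $(\sum_n\kappa_n^2)^{1/2}$. Moreover,
\begin{equation}\label{rec}
g_w(x)=\max\{\varphi_{|w|}(x_w)+g_{w0}(x),\ g_{w1}(x)\}.
\end{equation}
Every $\cJ(t,\cdot\,;u(\cdot))$ is concave, so $V(t,\cdot)$ is concave. This proves (a). Replacing $W$ by $-W$ shows that $V(t,\cdot)$ is even. Hence
\begin{equation}\label{max}
V(t,x)\le V(t,0),\qquad x\in H .
\end{equation}

{\bf Step 2. Concentration in one block.} Start \eqref{ex} at any time with $X_w=0$, use any control, and put $Y=X_w(1)$. Then $\E|Y|^2\le\rho_n^2$, and the expected running cost incurred on $\Lambda_w$ equals
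\begin{equation}\label{cost}
\mu_n\rho_n^{-2}\E|Y|^2\le\mu_n .
\end{equation}
By It\^o's formula, $|Y|^2=\int u\sigma^2dt+M$, where
$$
M=2N_n^{-1/2}\int u\sigma\lan X_w,dW_n\ran,\qquad\|M\|_2\le2N_n^{-1/2}\rho_n\|Y\|_2 .
$$
The integrals are over the part of $\Lambda_w$ after the initial time. On the event $\{|Y|>\rho_n\}$ we have $|Y|-\rho_n\le|M|/(2\rho_n)$, and this event has probability at most $\rho_n^{-2}\E|Y|^2$. The Cauchy--Schwarz inequality and \eqref{mu} give
\begin{equation}\label{up}
\kappa_n\E(|Y|-\rho_n)^+\le\frac{\mu_n}{2\rho_n^2}\E|Y|^2\le\frac{\mu_n}2 .
\end{equation}
If $u=1$ is used on the whole of $\Lambda_w$, then $|Y|^2=\rho_n^2+M$, and so
\begin{equation}\label{low}
\kappa_n\E(\rho_n-|Y|)^+\le\kappa_n\rho_n^{-1}\E|M|\le\mu_n .
\end{equation}

Now take $u\equiv1$ on $[0,1]$, and use the sequence $k=000\cdots$ in $g_\emptyset$. By \eqref{phi}, \eqref{cost}, \eqref{low} and \eqref{mu},
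\begin{equation}\label{neg}
V(0,0)\le\sum_{m\ge0}2^m\mu_m-\sum_{m\ge0}(2^{-m-1}-\mu_m)\le-\frac12 .
\end{equation}

{\bf Step 3. The value at the end of a gap.} Fix $w$, and let $n=|w|$ and $r=\sup\Lambda_w$. Identify $y\in\R^{N_n}$ with the vector of $H$ that equals $y$ in block $w$ and vanishes elsewhere. We claim that
\begin{equation}\label{key}
V(r,0)\le V(r,y)+\frac{\mu_n}{2\rho_n^2}|y|^2+\kappa_n(|y|-\rho_n)^+ .
\end{equation}
Block $w$ does not move after time $r$. If $|y|\le\rho_n/2$, then $\varphi_n(y)=0$, so $V(r,y)=V(r,0)$ and \eqref{key} holds.

Let $|y|>\rho_n/2$ and $u\in\cU[r,1]$. Define $u'=1$ on $I_{w1}$ and $u'=u$ elsewhere. Let $Y$ be the terminal state from $(r,y)$ under $u$, and let $Y'$ be the terminal state from $(r,0)$ under $u'$. Put
$$
\mathcal E=\sum_{w'}\kappa_{|w'|}\big(|Y_{w'}|-\rho_{|w'|}\big)^+,\qquad
\mathcal E'=\sum_{w'}\kappa_{|w'|}\big(\rho_{|w'|}-|Y'_{w'}|\big)^+,
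$$
where the sums run over the words $w'$ that begin with $w1$.

The gaps inside $I_{w0}$ precede $r$, so $g_{w0}(Y)=0$. Since $\sum_{m>n}2^{-m-1}=2^{-n-1}$, formulas \eqref{phi} and \eqref{rec} give
$$
g_w(Y)\le2^{-n-1}+\kappa_n(|y|-\rho_n)^++\mathcal E .
$$
The sequence $k=w1000\cdots$ gives $g_w(Y')\ge2^{-n-1}-\mathcal E'$. The vectors $Y$ and $Y'$ agree in every block whose index does not begin with $w$. Applying \eqref{rec} successively to the initial words of $w$, we get
$$
g_\emptyset(Y)-g_\emptyset(Y')\le\big(g_w(Y)-g_w(Y')\big)^+\le\kappa_n(|y|-\rho_n)^++\mathcal E+\mathcal E' .
$$
By \eqref{cost}--\eqref{low}, it follows that
$$
\cJ(r,0;u')\le\cJ(r,y;u)+\kappa_n(|y|-\rho_n)^++\frac52\sum_{m>n}2^m\mu_m .
$$
The last term is at most $\mu_n/8\le\mu_n|y|^2/(2\rho_n^2)$. Taking the infimum over $u$ proves \eqref{key}.

\smallskip
{\bf Step 4. The verification condition.} Let $t\in\Lambda_w$, and start from the origin at time $t$. Only block $w$ moves on $[t,r]$. By \eqref{dpp}, \eqref{cost}, \eqref{key} and \eqref{up},
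$$
V(t,0)=\inf_{u(\cdot)}\E\Big(\frac{\mu_n}{\rho_n^2}|X_w(r)|^2+V(r,X_w(r))\Big)\ge V(r,0).
$$
The control $u=0$ gives the reverse inequality. So $V(\cdot,0)$ is constant on each gap. By \eqref{max}, we have $V(t+\e,x)\le V(t,0)$ for all $x\in H$ and all small $\e>0$. Since $f(t,0)=0$, this proves (b).

The cost of $\bar u\equiv0$ is $h(0)=0=V(1,0)$, whereas $V(0,0)\le-\frac12$ by \eqref{neg}. This proves (c).

\smallskip
{\bf Step 5. A time independent diffusion coefficient.} Let $\mathcal H=\bigoplus_nL^2(\R;\R^{N_n})$, with the unitary group $(S(r)x)(\xi)=x(\xi+r)$. Let $c_w$ be the midpoint of $\Lambda_w$, and let $\chi_n=(2/\ell_n)^{1/2}\mathbf 1_{(-\ell_n/4,\ell_n/4)}$. Define $B:\widetilde H\to\mathcal H$ and $\Pi:\mathcal H\to H$ by
$$
(Bz)_n=\tfrac12\ell_n^\alpha N_n^{-1/2}\chi_nz_n,\qquad(\Pi x)_w=\int_\R\chi_n(\xi+1-c_w)x_n(\xi)d\xi,\quad n=|w| .
$$
For fixed $n$, the functions $\chi_n(\cdot+1-c_w)$ are orthonormal, so $\Pi$ is a contraction. The operator $B$ is Hilbert--Schmidt. Since $0<2\alpha<1$,
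$$
|(S(r)-I)B|^2=\frac14\sum_n\ell_n^{2\alpha}\min\Big\{2,\frac{4r}{\ell_n}\Big\}\le Cr^{2\alpha}.
$$
We also have
$$
\int_\R\chi_n(\xi+1-c_w)\chi_n(\xi+1-t)d\xi=\frac2{\ell_n}\Big(\frac{\ell_n}2-|t-c_w|\Big)^+,
$$
and hence $\Pi S(1-t)B=b(t,1)$.

Consider $dX=AX\,dt+uB\,dW$ in $\mathcal H$, with running cost $f$ and terminal cost $h\circ\Pi$. The process $\Pi S(1-s)X(s)$ solves \eqref{ex}. So the new value function is $V(t,\Pi S(1-t)x)$, and (a)--(c) carry over.
\end{proof}

\section{Illustrative examples}\label{sec-ex}

Let $\cO\subset\R^d$, $d\le4$, be a smooth bounded domain. Let $W$ be a real Brownian motion, and let $\gamma\in(0,\frac12]$. Write $H_s=D((-\Delta)^{s/2})$ for the scale of the Dirichlet Laplacian. Let $U$ be a bounded subset of $H_\gamma\times H_{1/2+\gamma}$ that contains $u_0=0$. Consider the stochastic wave equation
\begin{equation}\label{wave}
\begin{cases}
dy_t=\big(\Delta y+\tilde a(t,y)+u_1\big)dt+\big(\tilde b(t,y)+u_2\big)dW(t)&\text{in }(0,T]\times\cO,\\
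y=0&\text{on }(0,T]\times\partial\cO,\\
(y,y_t)(0)=\eta\in H:=H_0^1(\cO)\times L^2(\cO),
\end{cases}
\end{equation}
with the cost
$$
\E\Big(\int_0^T\!\!\int_\cO\tilde f(t,y,y_t)\,d\xi dt+\int_0^Tf_1(u(t))dt+\int_\cO\tilde h(y(T),y_t(T))d\xi\Big).
$$
We impose the following conditions.

\smallskip
{\bf (B1)} {\it The functions $\tilde a,\tilde b,\tilde f,\tilde h$ are continuous. They are $C^2$ in the state variables, with bounded first and second derivatives. The function $f_1$ is bounded and continuous.}

\smallskip
{\bf (B2)} {\it We have $\tilde b(t,0)=0$ and $|\tilde b(t,y)-\tilde b(s,y)|\le C|t-s|^{1/2+\gamma}(1+|y|)$.}

\smallskip
Assumptions (S1)--(S2) are immediate. The embedding $H_0^1(\cO)\subset L^4(\cO)$ gives \eqref{c11} for both $a$ and $b$. So (S3) holds by Remark \ref{rem-sc}.

For (S4), take $S_0=I$. An eigenfunction expansion shows that the wave group satisfies
$$
|(S(r)-I)(0,z)|\le Cr^s|z|_{H_s},\qquad0\le s\le1 .
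$$
With $s=\gamma$ this gives \eqref{ha}. For $x=(y,z)\in H$ we have $|\tilde b(t,y)|_{H_0^1}\le C|x|$, and the first component of $S(r)x-x$ has $L^2$-norm at most $Cr|x|$. These facts and (B2) give \eqref{hb}. Hence Theorems \ref{main} and \ref{reg} apply to every finite energy solution of \eqref{wave}.

Both \eqref{dom} and \eqref{time} can fail here. Let $\tilde a=0$. For $u\equiv0$, the stochastic convolution takes values in $D(A)$. So if $\eta\notin D(A)$, then $X(t)\notin D(A)$ a.s., for every $t$. Next, take $\tilde f=f_1=0$ and $\tilde h(y,z)=z$. Then
$$
V(t,x)-V(t,0)=\lan S(T-t)^*(0,1),x\ran .
$$
Condition \eqref{time} would make the orbit $t\mapsto S(T-t)^*(0,1)$ locally Lipschitz in $H$. This is impossible, because $1\notin H_0^1(\cO)$ and hence $(0,1)\notin D(A^*)$.

For a parabolic example, take $H=L^2(\cO)$ and
$$
dy=(\Delta y+u_1)dt+\beta(t)(u_2y+u_3)dW(t),\qquad y|_{\partial\cO}=0 .
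$$
Here $\beta\in C^{1/2+\gamma}([0,T])$, the set $U$ is bounded in $L^2(\cO)\times C(\overline\cO)\times L^2(\cO)$, and the cost is as above without the variable $y_t$. Then (S1)--(S4) hold with $S_1=I$. Corollary \ref{cor} applies to every initial state in $L^2(\cO)$, although the noise coefficient need not be Lipschitz in time or take values in $H_0^1(\cO)$.

\end{document}
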